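# A bow lemma for round passive cables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-dimensional cable theory, a cable of constant circular cross-section feels neither the curvature nor the torsion of its axis. We ask which of two such cables conducts better when the full three-dimensional field is taken into account. We study the steady potential in a passive cable of radius $R_0$, clamped at one end and grounded at the other. The curvature stays below $1/R_0$, and the leak parameter $\beta=R_0r_L/r_M$ is at most $2$. We prove that, among all axes of a given length with curvature at most $\kappa_*(s)$ at each point, the plane curve with signed curvature $\kappa_*$ uniquely maximizes the current through every cross-section. This is an electrical counterpart of Schur's bow lemma. It follows from a stronger fact: the current is a convergent series in the complex curvature of the axis, and every kernel of this series is nonnegative. For an insulated cable we obtain an explicit lower bound on the resistance added by torsion. We also show, for every $\beta>0$, that bending a smooth semi-infinite cable never shortens its space constant.

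## I. Introduction

Axons and dendrites are seldom straight, so it is natural to ask how their path affects the signals they carry. The standard model of a passive fibre of radius $R_0$ is the cable equation [1]

$$c_M\frac{\partial V}{\partial t}=\frac{R_0}{2r_L}\frac{\partial^2V}{\partial s^2}-\frac{V}{r_M}.\tag{1}$$

Here $c_M$ and $r_M$ are the specific capacitance and resistance of the membrane, and $r_L$ is the resistivity of the interior.

López-Sánchez and Romero [2] extended this model to cables built on a space curve with curvature $\kappa$ and torsion $\tau$. For a constant circular cross-section they recovered (1), with $s$ the arc length and with no trace of $\kappa$ or $\tau$. In their model, therefore, all round cables of equal length and radius conduct equally well. The derivation gives each thin slice the resistance of a straight slice. Our question is whether the three-dimensional field orders these cables according to a geometric rule.

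The three-dimensional theory of straight fibres is classical [3]. For diffusion in a curved tube with a reflecting wall, Ogawa [4] derived a one-dimensional approximation whose coefficient increases with $\kappa$ and does not contain $\tau$. Other cross-sections were treated in [5]. Exner, Freitas and Krejčiřík [6] bounded the Dirichlet spectral threshold of a tube by that of a torus, and this bound also ignores torsion. None of these results orders two cables with the same curvature function and different torsion.

For curves there is such a rule, Schur's bow lemma [7]. If a space curve has pointwise no more curvature than a convex plane arc of the same length, then its endpoints are at least as far apart. In this paper we prove an electrical version. Let $\gamma_*$ be a plane curve with signed curvature $\kappa_*\ge0$, where $\sup\kappa_*<1/R_0$. Let $\gamma$ be any space curve of the same length with $\kappa\le\kappa_*$. Clamp each cable at one end and ground it at the other. If $0\le\beta=R_0r_L/r_M\le2$, the steady axial currents satisfy

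$$|I_\gamma(s)-I_0(s)|\le I_{\gamma_*}(s)-I_0(s)\qquad\text{for every }s,\tag{2}$$

where $I_0$ belongs to the straight cable. There is no restriction on the length, the torsion, the total turning, or the rate at which the curvature varies. The dendritic parameters used in [2] give $\beta\approx3\times10^{-6}$. To our knowledge, the comparison is new even for an insulated wire ($\beta=0$).

The proof splits the field into forward and backward modes, as in Schelkunoff's generalized telegraphist's equations [8]. A related first-order formalism for elliptic equations appears in [9]. The required integrals of Robin eigenfunctions of the disc are of a kind known in magnetic resonance [10]. The new observation is that, with a suitable choice of signs, all the couplings between the modes are nonnegative.

Section II describes the geometry, and Section III derives an exact system of cable equations. Section IV determines the sign of the couplings. Section V proves (2) for $\beta>0$, and Section VI treats the insulated cable. Section VII concerns long cables with arbitrary leak, and Section VIII is a summary.

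## II. Cable geometry

We measure lengths in units of $R_0$. Let $\gamma:[0,L]\to\mathbb R^3$ be parametrized by arc length, with Lipschitz tangent $\hat T$. We use the parallel frame of Bishop [11],

$$\hat T'=k_1\hat N_1+k_2\hat N_2,\qquad \hat N_i'=-k_i\hat T,$$

and the complex curvature $k=k_1+ik_2$. Then $|k|=\kappa$. When the Frenet–Serret frame exists, $k$ is Hasimoto's function [12],

$$k(s)=\kappa(s)\exp\Big(i\int^s\tau\Big).$$

The function $k$ determines the curve up to a rigid motion, and multiplying $k$ by a constant phase gives a congruent curve. We call the curve a *bow* if $k\ge0$. Thus a bow is a plane curve that never changes its direction of turning. It may contain straight pieces, and it may spiral.

As in [2], we assume throughout that

$$\|\kappa\|_\infty<1.\tag{3}$$

The cable consists of the points $\gamma(s)+y_1\hat N_1+y_2\hat N_2$, where $z=y_1+iy_2=re^{i\theta}$ lies in the unit disc $D$. In these coordinates the Euclidean metric is $h^2ds^2+dy_1^2+dy_2^2$, with

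$$h=1-\tfrac12\big(\bar kz+k\bar z\big)>0.\tag{4}$$

If the cable meets itself, we regard the overlapping parts as electrically separate.

## III. Cable equations

As in (1), the exterior is held at zero potential. The interior potential $u$ is harmonic, and on the membrane

$$-r_L^{-1}\partial_nu=c_M\partial_tu+u/r_M.$$

In the steady state and in our units, this becomes $\partial_nu+\beta u=0$. We impose $u=1$ at $s=0$ and $u=0$ at $s=L$.

Thus $u$ is the unique function in $H^1((0,L)\times D)$ with these end values such that

$$\int_0^L\Big[\int_D\big(h^{-1}u_s\bar v_s+h\nabla u\cdot\nabla\bar v\big)+\beta\int_{\partial D}hu\bar v\Big]ds=0\tag{5}$$

for every $v\in H^1$ vanishing at both ends. Here $\nabla$ acts on the cross-section. The axial current density and the total axial current are

$$p=-h^{-1}u_s,\qquad I(s)=\int_Dp.$$

Taking $v=v(s)$ in (5) shows that $I$ is continuous on $[0,L]$. In the rest of this section, $\beta>0$.

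### A. Modes

Let $\phi_j$ be an orthonormal basis of eigenfunctions of the disc,

$$-\Delta\phi_j=\mu_j^2\phi_j,\qquad(\partial_r+\beta)\phi_j\big|_{r=1}=0,\qquad\phi_j=\frac{f_j(r)e^{im_j\theta}}{\sqrt{2\pi}},$$

where $\mu_j>0$ and $f_j$ is a real multiple of $J_{|m_j|}(\mu_jr)$. The value $f_j(1)$ cannot vanish, since $f_j'(1)$ would then vanish too. We fix the signs by requiring

$$f_j(1)>0.\tag{6}$$

Inner products are linear in the second argument. By Green's formula, the number $\alpha_j=\langle\phi_j,1\rangle$ equals $\sqrt{2\pi}\,\beta f_j(1)/\mu_j^2>0$ if $m_j=0$. It vanishes otherwise.

For $v\in H^1(D)$, put

$$dv=\big(\nabla v,\sqrt\beta\,v|_{\partial D}\big)\in L^2(D;\mathbb C^2)\oplus L^2(\partial D).$$

Then $\langle d\phi_j,dv\rangle=\mu_j^2\langle\phi_j,v\rangle$. Consequently the vectors

$$e_a=\frac1{\sqrt2}\Big(\phi_j,\frac{d\phi_j}{\lambda_a}\Big),\qquad a=(j,\pm),\quad\lambda_a=\pm\mu_j,$$

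are orthonormal. We write $m_a=m_j$. Since eigenfunction expansions of $H^1$ functions converge in $H^1(D)$, for almost every $s$ we have

$$(p,du)=\sum_ax_a(s)e_a,\qquad x_{j\pm}=\frac{p_j\pm\mu_ju_j}{\sqrt2},$$

where $p_j=\langle\phi_j,p\rangle$ and $u_j=\langle\phi_j,u\rangle$. The sequence $x=(x_a)$ belongs to $\mathcal H=L^2((0,L);\ell^2)$.

The definition of $p$, and (5) with $v=\eta(s)\phi_j$, give

$$u_j'=-\langle\phi_j,hp\rangle,\qquad p_j'=-\langle d\phi_j,h\,du\rangle.$$

Using (4), we obtain the exact system

$$x_a'=-\lambda_a\big(x_a-(Ex)_a\big),\tag{7}$$

where

$$E_{ab}(s)=\tfrac12\big(\overline{k(s)}\,Z_{ab}+k(s)\,Z_{ba}\big),\qquad Z_{ab}=\langle e_a,ze_b\rangle.\tag{8}$$

The operator $E$ is a compression of multiplication by $1-h$. Hence its norm on $\mathcal H$ is at most $\|\kappa\|_\infty$. The end conditions are

$$x_{j+}(0)-x_{j-}(0)=\sqrt2\,\mu_j\alpha_j,\qquad x_{j+}(L)=x_{j-}(L).$$

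For the straight cable, the solution is

$$x^0_{j\pm}(s)=\frac{\mu_j\alpha_j\,e^{\pm\mu_j(L-s)}}{\sqrt2\,\sinh\mu_jL}\ge0.\tag{9}$$

### B. A convergent series

Given $F\in\mathcal H$, let $\xi=GF$ be the solution of $\xi_a'=-\lambda_a(\xi_a-F_a)$ with $\xi_{j+}=\xi_{j-}$ at both ends.

To find it, place $\xi_{j+}(s)$ at the point $s$ and $\xi_{j-}(s)$ at the point $-s$ of the circle $\mathbb R/2L\mathbb Z$. Do the same with $F$. The two equations and their end conditions become the single periodic equation $\xi'=-\mu_j(\xi-F)$. Its unique solution is

$$(GF)_{j\sigma}(s)=\sum_{\sigma'=\pm}\int_0^L\Gamma_j(\sigma s-\sigma't)\,F_{j\sigma'}(t)\,dt,\tag{10}$$

where $\Gamma_j$ has period $2L$ and

$$\Gamma_j(t)=\frac{\mu_je^{-\mu_jt}}{1-e^{-2\mu_jL}},\qquad0\le t<2L.$$

Each $\Gamma_j$ is positive and has integral $1$ over a period. By Young's inequality, $\|G\|\le1$.

Equation (7) now reads $x=x^0+GEx$. By (3),

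$$x=x^0+\sum_{N\ge1}(GE)^Nx^0,\tag{11}$$

with convergence in $\mathcal H$ for every admissible cable.

The corresponding series for the current is

$$I(s)=I_0(s)+\frac1{\sqrt2}\sum_{N\ge1}\sum_{j,\sigma}\alpha_j\big((GE)^Nx^0\big)_{j\sigma}(s).\tag{12}$$

It converges uniformly on $[0,L]$. Indeed, $\|\Gamma_j\|_2^2=\frac12\mu_j\coth\mu_jL$ and $\sum_j\alpha_j^2\mu_j^2=\|d1\|^2=2\pi\beta$, so $\sum_j\alpha_j^2\|\Gamma_j\|_2^2<\infty$. By Cauchy–Schwarz, the map $F\mapsto\sum_{j,\sigma}\alpha_j(GF)_{j\sigma}$ is therefore bounded from $\mathcal H$ to $C[0,L]$.

Apart from $k$ itself, the only factors in (12) whose signs are still unknown are the numbers $Z_{ab}$.

## IV. Circular cross-section

In this section we also allow $\beta=0$. In that case the constant eigenfunction is left out of the family $e_a$.

### A. The couplings

Integration in $\theta$ shows that $Z_{ab}=0$ unless $m_a=m_b+1$. Complex conjugation reverses the angular number of a mode, and $\langle e_a,ze_b\rangle=\langle\bar e_b,z\bar e_a\rangle$. It is therefore enough to consider $m_b=m\ge0$.

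Write $\lambda=\lambda_b$ and $\nu=\lambda_a$. Let the corresponding eigenfunctions be

$$\phi=\frac{f(r)e^{im\theta}}{\sqrt{2\pi}},\qquad\psi=\frac{g(r)e^{i(m+1)\theta}}{\sqrt{2\pi}}.$$

With $Y=\langle\psi,z\phi\rangle$ and $W=\langle d\psi,z\,d\phi\rangle$, we have

$$Z_{ab}=\frac{\lambda\nu Y+W}{2\lambda\nu}.$$

Set $f_+=f'-mf/r$ and $g_-=g'+(m+1)g/r$. Test the eigenvalue equation of $\phi$ against $z\bar\psi$, and that of $\bar\psi$ against $z\phi$. Since $\nabla z\cdot\nabla=\partial_1+i\partial_2$, this gives

$$\int_0^1f_+g\,r\,dr=\lambda^2Y-W,\qquad\int_0^1fg_-\,r\,dr=\nu^2Y-W.\tag{13}$$

Bessel's equations take the form $f_+'+(m+1)f_+/r=-\lambda^2f$ and $g_-'-mg_-/r=-\nu^2g$. Hence

$$(rfg)'=r(f_+g+fg_-),\qquad(rf_+g_-)'=-r(\nu^2f_+g+\lambda^2fg_-).\tag{14}$$

Put $B=f(1)g(1)$, which is positive by (6). The Robin condition gives

$$f_+(1)g_-(1)=c_mB,\qquad c_m=(\beta+m)(\beta-m-1).$$

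Integrating (14) and inserting (13), we find

$$(\lambda^2+\nu^2)Y-2W=B,\qquad(\lambda^2+\nu^2)W-2\lambda^2\nu^2Y=c_mB.$$

Multiply the first equation by $\lambda\nu$ and add the second. The left side factors as $(\lambda-\nu)^2(\lambda\nu Y+W)$, so

$$(\lambda-\nu)^2Z_{ab}=\frac B2\Big(1+\frac{c_m}{\lambda\nu}\Big).\tag{15}$$

### B. Their sign

We claim that $|\lambda\nu|>|c_m|$ when $0\le\beta\le2$. If $m=\beta=0$, then $c_m=0$ and the claim is clear. So assume $m+\beta>0$.

Let $\Lambda_m$ be the lowest Robin eigenvalue with angular number $m$. By the Rayleigh quotient, it is nondecreasing in $m\ge0$ and in $\beta$. Following Barta's method, consider the function $w=r^me^{-(m+\beta)r^2/2}$. It is positive on $(0,1]$, obeys the Robin condition, and satisfies

$$-w''-\frac{w'}r+\frac{m^2}{r^2}w=(m+\beta)\big[2(m+1)-(m+\beta)r^2\big]w.$$

Integrating against the positive radial factor of the lowest eigenfunction, with weight $r$, yields

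$$\Lambda_m>(m+\beta)(m+2-\beta).\tag{16}$$

If $\beta\le m+1$, then (16) gives $|\lambda\nu|\ge\Lambda_m>|c_m|$.

The remaining case is $m=0$ and $1<\beta\le2$. At $\beta=1$, inequality (16) gives $\Lambda_0>1$ and $\Lambda_1>4$. By monotonicity in $\beta$, we get $|\lambda\nu|>2\ge\beta(\beta-1)=|c_0|$.

The right side of (15) is therefore positive for all four choices of the signs of $\lambda$ and $\nu$. This proves the following.

**Lemma.** *Let $0\le\beta\le2$. Then $Z_{ab}>0$ if $m_a=m_b+1$, and $Z_{ab}=0$ otherwise.*

## V. Comparison of two cables

Let $0<\beta\le2$, and insert (8) and (10) into (12). The term of order $N$ becomes a sum over modes of $N$-fold integrals. Each integrand contains $N$ factors $k$ or $\bar k$. Their coefficient does not depend on the curve, and it is nonnegative by (9), (10) and the Lemma.

For the constant function $k=\varepsilon\in(0,1)$, all these terms are nonnegative, and their total is finite by Section III B. Thus the whole expansion converges absolutely whenever $|k|\le\varepsilon$, and we may rearrange it.

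Each factor $\bar k$ raises the angular number by one, and each factor $k$ lowers it by one. Both $x^0$ and $\alpha$ are supported on angular number zero. Only terms with equally many factors of each kind survive. Since $I$ is real, we obtain

$$I_\gamma(s)-I_0(s)=\sum_{n\ge1}\int_{[0,L]^{2n}}K_n(s;\mathbf t,\mathbf t')\,\operatorname{Re}\prod_{i=1}^nk(t_i)\overline{k(t_i')}\;d\mathbf t\,d\mathbf t',\qquad K_n\ge0.\tag{17}$$

Moreover, $K_1>0$. To see this, keep a single term that passes from a radial mode to a mode with $m=1$ and back. All its factors are strictly positive.

Now let $\gamma_*$ be a bow with curvature $\kappa_*$, and suppose $|k|\le\kappa_*$. Comparing the integrands in (17) proves (2).

Suppose that $I_\gamma(s)=I_{\gamma_*}(s)$ for some $s$. Since $K_1>0$, we must have

$$\operatorname{Re}k(t)\overline{k(t')}=\kappa_*(t)\kappa_*(t')\quad\text{almost everywhere}.$$

Integration gives $\big|\int k\big|=\int\kappa_*$. Hence $k=e^{i\theta_0}\kappa_*$ for a constant $\theta_0$, and the two curves are congruent.

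We can also compare the membrane voltages $V(s,\theta)=u(s,e^{i\theta})$. Suppose that $\kappa_*=0$ on a final interval $(s_0,L)$. There (7) decouples, and for either cable

$$V(s,\theta)=\sum_jp_j(L)\,\frac{\sinh\mu_j(L-s)}{\mu_j}\,\frac{f_j(1)}{\sqrt{2\pi}}\,e^{im_j\theta}.\tag{18}$$

This series converges absolutely for $s>s_0$, because $|u_j(s)|\le e^{-\mu_j(s-s_0)}|u_j(s_0)|$ and $\beta f_j(1)^2\le\mu_j^2$.

Let a star mark the quantities belonging to $\gamma_*$. The Lemma gives $|E_{ab}|\le E^*_{ab}$. So (11) gives $|x_a-x_a^0|\le x_a^*-x_a^0$, and by continuity this holds on all of $[0,L]$. In particular,

$$|p_j(L)-p_j^0(L)|\le p_j^*(L)-p_j^0(L).$$

By (6), we can now compare the series (18) term by term. We have proved the main result.

**Theorem 1.** *Let $0<\beta\le2$. For every cable of length $L$ satisfying (3), the current has the expansion (17), with nonnegative kernels depending only on $\beta$ and $L$.*

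*Let $\gamma_*$ be a bow with $\|\kappa_*\|_\infty<1$, and let $\gamma$ be a curve of the same length with $\kappa\le\kappa_*$ almost everywhere. Then:*

1. *Inequality (2) holds for every $s\in[0,L]$.*
2. *Unless $\gamma$ is congruent to $\gamma_*$, we have $I_\gamma(s)<I_{\gamma_*}(s)$ for every $s\in[0,L]$.*
3. *If $\kappa_*=0$ on $(s_0,L)$, then for $s_0<s\le L$ and every $\theta$,*
$$|V_\gamma(s,\theta)-V_0(s)|\le V_{\gamma_*}(s,0)-V_0(s),$$
*where $V_0$ is the voltage of the straight cable. The same inequality holds with $V_\gamma$ and $V_{\gamma_*}$ replaced by their angular averages.*

For example, bending any part of a bow more tightly increases the delivered current. Twisting it out of its plane, or turning a C shape into an S shape, decreases the current. Under a uniform bound $\kappa\le\varepsilon<1$, the circular arc departs furthest from the straight cable.

Expansion (17) also shows that bends in the same direction reinforce one another. Write $\delta I[\kappa]=I-I_0$ for the bow with curvature $\kappa$. Expanding the products in (17) gives

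$$\delta I[\kappa_1+\kappa_2]\ge\delta I[\kappa_1]+\delta I[\kappa_2]$$

whenever $\kappa_1,\kappa_2\ge0$ and $\|\kappa_1+\kappa_2\|_\infty<1$.

## VI. The insulated cable

For $\beta=0$ the current is constant, and the resistance is $\rho=1/I$, in units of $r_L/R_0$.

For a circular arc, $u=1-s/L$ is an exact solution. Since $\int_Dh^{-1}=2\pi/(1+\sqrt{1-\kappa^2})$, it gives

$$\pi\rho=\tfrac12L\big(1+\sqrt{1-\kappa^2}\big),\tag{19}$$

in agreement with the coefficient in [4].

For a general curve, apply Dirichlet's principle to potentials depending only on $s$, and Thomson's principle to a uniform axial current. These classical choices give

$$\tfrac12\int_0^L\big(1+\sqrt{1-\kappa^2}\big)\,ds\le\pi\rho\le L.\tag{20}$$

Neither bound detects torsion. To detect it, we separate the constant mode:

$$(p,du)=\frac I\pi(1,0)+\sum_ax_ae_a.$$

The derivation of (7) now gives

$$x_a'=-\lambda_a\Big(x_a-(Ex)_a-\frac I\pi\zeta_a\Big),\qquad\zeta_{j\pm}=\frac{\langle\phi_j,1-h\rangle}{\sqrt2},$$

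with $x_{j+}=x_{j-}$ at both ends. Therefore $x=(I/\pi)\sum_{N\ge0}(GE)^NG\zeta$.

Integrating $-u_s=hp$ over $(0,L)\times D$ gives $\pi=IL-\langle\zeta,x\rangle_{\mathcal H}$. Hence

$$\pi\rho=L-\frac1\pi\sum_{N\ge0}\big\langle\zeta,(GE)^NG\zeta\big\rangle_{\mathcal H}.\tag{21}$$

Since $z$ is harmonic, Green's formula gives $\langle\phi_j,z\rangle=\sqrt{2\pi}f_j(1)/\mu_j^2$ for $m_j=1$. Thus

$$\zeta_{j\pm}=\frac{\sqrt\pi\,f_j(1)}{2\mu_j^2}\times\begin{cases}\bar k,&m_j=1,\\ k,&m_j=-1,\\0,&\text{otherwise}.\end{cases}$$

The coefficients are again nonnegative. By the argument of Section V, $L-\pi\rho$ has an expansion of the form (17), with nonnegative kernels.

Its first kernel can be written down. For $m_j=\pm1$, the numbers $\mu_j$ are the positive zeros $\omega_1,\omega_2,\dots$ of $J_1'$, and the normalization gives $f_j(1)^2=2\omega_n^2/(\omega_n^2-1)$. By (10), the term $N=0$ of $L-\pi\rho$ is

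$$\sum_n\frac1{\omega_n^2(\omega_n^2-1)}\int_0^L\!\!\int_0^L\sum_{\sigma,\sigma'}\Gamma_n(\sigma t-\sigma't')\,\operatorname{Re}k(t)\overline{k(t')}\,dt\,dt',$$

where $\Gamma_n$ is the kernel with rate $\omega_n$. The sum over $\sigma,\sigma'$ is at least $\omega_ne^{-\omega_n|t-t'|}$. In the difference $\rho_\gamma-\rho_{\gamma_*}$, the terms with $N\ge1$ make a nonnegative contribution. Discarding them proves the following.

**Theorem 2.** *Let $\beta=0$, and let $\gamma$ and $\gamma_*$ be as in Theorem 1. Then*

$$\pi(\rho_\gamma-\rho_{\gamma_*})\ge\int_0^L\!\!\int_0^L\mathcal K(t-t')\Big[\kappa_*(t)\kappa_*(t')-\operatorname{Re}k(t)\overline{k(t')}\Big]dt\,dt'\ge0,\tag{22}$$

*where*

$$\mathcal K(t)=\sum_{n\ge1}\frac{e^{-\omega_n|t|}}{\omega_n(\omega_n^2-1)}.$$

*The two resistances are equal only if the curves are congruent.*

Together with (20), this gives $I_0\le I_\gamma\le I_{\gamma_*}$. So (2) also holds for $\beta=0$.

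If $\kappa=\kappa_*$ and the torsion is defined, the bracket in (22) equals

$$\kappa(t)\kappa(t')\Big(1-\cos\int_{t'}^t\tau\Big).$$

For a helix, take the circular arc (19) as the comparison curve. Then

$$\liminf_{L\to\infty}\frac{\pi\rho}L\ge\frac{1+\sqrt{1-\kappa^2}}2+\sum_{n\ge1}\frac{2\kappa^2\tau^2}{\omega_n^2(\omega_n^2-1)(\omega_n^2+\tau^2)}.$$

This holds for all $\kappa<1$ and all $\tau$. The sum is an effect of torsion that is absent from the one-dimensional models [2, 4].

## VII. A general property of long cables

Theorem 1 identifies the best conductor. We now show that, over long distances, no cable attenuates faster than the straight one. Here $\beta>0$ is arbitrary. The argument uses Picone's identity and is close in spirit to Schroeder's variational formula for decay rates [13].

Let $\phi>0$ be the normalized first Robin eigenfunction, with eigenvalue $\mu^2$. The straight cable has the solution $e^{-\mu s}\phi$, so its space constant is $1/\mu$.

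Let $\gamma$ be a smooth curve on $[0,\infty)$ with $\varepsilon=\|\kappa\|_\infty<1$, and let $u$ be a positive steady potential. For $s>0$ it is smooth and positive up to the membrane, by elliptic regularity and Hopf's lemma. Put

$$M(s)=\int_D\phi^2\log u,\qquad S(s)=\int_D\phi^2\,\frac pu.$$

Since $\phi$ is radial and $h-1$ is odd in $z$,

$$\int_Dh\phi^2=1,\qquad\int_Dh|\nabla\phi|^2+\beta\int_{\partial D}h\phi^2=\mu^2.$$

Using $u_s=-hp$ and $p_s=\nabla\cdot(h\nabla u)$, and integrating by parts, we find

$$M'=-\int_Dh\phi^2\frac pu,\qquad S'=\int_Dh\phi^2\frac{p^2}{u^2}+\int_Dh\Big|\nabla\phi-\phi\frac{\nabla u}u\Big|^2-\mu^2.$$

Two applications of Cauchy–Schwarz give

$$S'\ge(1-\varepsilon)S^2-\mu^2,\qquad S'\ge(M')^2-\mu^2\ge-2\mu(M'+\mu).$$

The first inequality forces $S\le\mu/\sqrt{1-\varepsilon}$, since otherwise $S$ would blow up at a finite value of $s$. The second says that $S+2\mu(M+\mu s)$ is nondecreasing. Hence $M+\mu s$ is bounded below for $s\ge1$, and Jensen's inequality gives the following.

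**Theorem 3.** *Let $\beta>0$. For every positive steady potential in a smooth semi-infinite round cable satisfying (3), there is a constant $c>0$ such that*

$$\int_D\phi^2\,u(s,\cdot)\ge c\,e^{-\mu s}\qquad(s\ge1).$$

*In this sense, bending never shortens the space constant.*

## VIII. Summary

The three-dimensional steady field distinguishes between round cables that are equivalent in the model of [2]. For $0\le\beta\le2$ and curvature below $1/R_0$, it orders them as Schur's lemma orders curves. Under a pointwise bound on the curvature, the bow attaining that bound is the unique best conductor. The reason is the sign of the mode couplings (15), which makes every kernel in the curvature expansion nonnegative.

For gentle bends the effect is small. By (20), the relative change in the resistance of an insulated cable is at most about $(R_0\sup\kappa)^2/4$, so the conclusion of [2] is correct there to leading order. The comparison itself holds throughout the range (3).

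The restriction $\beta\le2$ enters only through the inequality $|\lambda\nu|>|c_m|$. This inequality fails for large $\beta$, and we do not know whether Theorem 1 remains true in that range. Cables of variable radius and active membranes also remain open.

## References

[1] W. Rall, in *Methods in Neuronal Modeling*, eds. C. Koch and I. Segev (MIT Press, 1989), Chap. 2.

[2] E. J. López-Sánchez and J. M. Romero, *Cable equation for general geometry*, arXiv:1702.00718 (2017).

[3] R. S. Eisenberg and E. A. Johnson, *Three-dimensional electrical field problems in physiology*, Prog. Biophys. Mol. Biol. **20**, 1 (1970).

[4] N. Ogawa, *Diffusion in a curved tube*, arXiv:1109.0590.

[5] C. Valero Valdes and R. Herrera Guzman, *A Fick–Jacobs equation for channels over 3D curves*, arXiv:1406.3524.

[6] P. Exner, P. Freitas and D. Krejčiřík, *A lower bound to the spectral threshold in curved tubes*, arXiv:math-ph/0405039.

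[7] A. Schur, Math. Ann. **83**, 143 (1921). See also J. M. Sullivan, *Curves of finite total curvature*, arXiv:math/0606007, Theorem 5.1.

[8] S. A. Schelkunoff, *Conversion of Maxwell's equations into generalized telegraphist's equations*, Bell Syst. Tech. J. **34**, 995 (1955).

[9] P. Auscher and A. Axelsson, *Weighted maximal regularity estimates and solvability of non-smooth elliptic systems I*, Invent. Math. **184**, 47 (2011).

[10] D. S. Grebenkov, *Laplacian eigenfunctions in NMR. I. A numerical tool*, Concepts Magn. Reson. A **32**, 277 (2008).

[11] R. L. Bishop, *There is more than one way to frame a curve*, Amer. Math. Monthly **82**, 246 (1975).

[12] H. Hasimoto, *A soliton on a vortex filament*, J. Fluid Mech. **51**, 477 (1972).

[13] C. Schroeder, *Green's functions for the Schrödinger operator with periodic potential*, J. Funct. Anal. **77**, 60 (1988).
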